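# Max-Min Fair Allocation with Subadditive Utilities: An $O(\sqrt m)$ Approximation from Value Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the allocation of $m$ indivisible goods to $n$ agents whose utilities are monotone and subadditive, and can be accessed only through value queries. The ratios previously known for max-min fairness in this model are $2n-1$ and $m-n+1$, and both can be linear in $m$. We give an $O(\sqrt m)$ approximation in expected polynomial time. This is optimal up to a factor $O(\sqrt{\log m})$, even among algorithms that may also make polynomially many demand queries.

The algorithm handles every separable objective. Given any nondecreasing, integer valued, efficiently computable functions $f_a$, it returns an allocation whose utilities, once multiplied by $O(\sqrt m)$, reach the full optimum of $\sum_a f_a(u_a)$. In particular we obtain $O(\sqrt m)$ approximations for weighted Nash welfare and for weighted $p$-mean welfare with any fixed rational $p$.

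When $q$ agents may be left poor, we show that the best max-min ratio attainable with polynomially many value queries is $\min\{n-q,\ \sqrt m,\ 1+\frac{m-n}{q+1}\}$, up to a factor $O(\log m)$.

**Keywords:** Fair Allocation, Subadditive Utilities, Value Queries, Approximation Algorithms, Bicriteria Approximation, Nash Welfare

## 1 Introduction

In Max-Min Allocation (MMA), also called the Santa Claus problem, indivisible goods are divided so that the worst off agent is as well off as possible. Golovin [14] studied how its difficulty depends on the class of utilities. He showed that general monotone utilities admit no efficient approximation, and that a single matching gives an $(m-n+1)$ approximation for submodular utilities. Bezáková and Dani [6] obtained the same ratio for additive utilities. Golovin also gave bicriteria solutions, in which some agents are left poor so that the others can be served better.

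The additive and submodular cases have since advanced a great deal. On instances of size $N$, both have polynomial time $N^{\epsilon}$ approximations [7, 2]. Azar, Panigrahi and Vardi [1] rule out polylogarithmic ratios in polynomial time under the Almost-Exponential Time Hypothesis.

Much less is known for subadditive utilities, which express only that goods are not complements. Golovin's matching argument applies to them unchanged, and Khot and Ponnuswami [15] gave a $(2n-1)$ approximation. Barman, Bhaskar, Krishna and Sundaram [4] and Chaudhury, Garg and Mehta [8] extended the ratio $O(n)$ to $p$-mean welfare. All of these algorithms use only value queries. A ratio of $n^{1-\epsilon}$ requires exponentially many such queries [4], but the hard instances have far more goods than agents. In terms of $m$, the known bounds were roughly $\sqrt m$ from below and $m$ from above.

For the *sum* of utilities this gap was closed long ago. Dobzinski, Nisan and Schapira [11] gave an $O(\sqrt m)$ approximation with value queries, and the exponent is optimal [11, 16]. Their algorithm returns either a matching or one large bundle, whichever is better. A fair allocation must serve agents of both kinds at once, and a large bundle may consist entirely of goods that the matching uses.

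The stronger demand queries give constant ratios for the sum [12] and for unweighted Nash welfare [10]. Chen, Feng, Hu, Li and Zhang [9] recently obtained an $O(\sqrt n)$ approximation for subadditive MMA by rounding a fractional solution over configurations. By the lower bound above, that ratio is not available from value queries.

**Summary of Results.** Our main result (Theorem 4) is an $O(\sqrt m)$ approximation for every separable objective, in the sense of Definition 2, for monotone subadditive utilities. It uses only value queries. It is randomized, but only its running time is subject to chance. Section 5 derives $O(\sqrt m)$ approximations for MMA, for every quantile of the utility vector, and for weighted Nash and $p$-mean welfare. To our knowledge, no ratio sublinear in $m$ was known for subadditive MMA in this model.

We complement this with lower bounds that hold already for XOS utilities. Theorem 1 shows that no algorithm with polynomially many value queries beats
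$$\min\Big\{n-q,\ \sqrt m,\ 1+\frac{m-n}{q+1}\Big\}$$
by more than a factor $O(\log m)$ while leaving at most $q$ agents poor. Corollary 2 attains this bound up to a constant. Thus Golovin's matching is nearly optimal exactly when $m-n$ is at most about $\min\{n,\sqrt m\}$. Theorem 2 shows that, as a function of $m$, demand queries can improve our ratio for MMA by at most $O(\sqrt{\log m})$. This contrasts with the sum and with Nash welfare.

The main idea is to solve a matching LP in which dummy bidders compete for small fractions of every good. The resulting prices have two properties. They nearly bound from below the cost of taking *any* set of goods away from the matching. They also bound this cost from above on an explicit family of sets, which is simple enough to search with value queries. We can therefore pay for our bundles with what the optimum paid for its own, without learning which bundles the optimum uses.

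Several ingredients are borrowed.

- Parts (a) and (c) of Lemma 1 go back to Shapley [18].
- Setting a matching aside and rematching later is familiar from work on Nash welfare [13].
- Cutting the support forest of an LP solution into groups follows Golovin [14] and Bansal and Sviridenko [3]. Our version is close to the reduction of gammoids to partition matroids in [5].
- Schechtman's inequality [17] was applied to subadditive allocation in [10].
- The lower bounds use the hidden set method of [11, 16, 4], and we claim no novelty for that method.

**Organization.** Section 2 states the lower bounds. Section 3 studies the cost of removing goods from a matching, and gives a simple $3n$ approximation. Section 4 proves the main theorem, and Section 5 derives its consequences. Deferred proofs are in the appendices.

**Notation and Definitions.** The set of agents is $\mathcal A$ and the set of goods is $\mathcal G$. An allocation $\pi$ partitions $\mathcal G$ into bundles $\pi(a)$. Agent $a$ has a utility function $u_a:2^{\mathcal G}\to\mathbb N$ with $u_a(\emptyset)=0$, and we write $u_a(g)$ for $u_a(\{g\})$. We put $\mathsf{OPT}=\max_\pi\min_a u_a(\pi(a))$. For a vector $c$ and a set $X$, we write $c(X)=\sum_{g\in X}c_g$. Logarithms are to base two.

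**Definition 1.** *A utility $u$ is* monotone *if $u(S)\le u(S')$ whenever $S\subseteq S'$. It is* subadditive *if $u(S\cup S')\le u(S)+u(S')$ for all $S,S'$. It is* XOS *if it is a maximum of nonnegative additive functions, which implies both properties. A* value query *returns $u_a(S)$ for a given $S$. A* demand query *returns some maximizer of $u_a(S)-c(S)$ for given prices $c\ge0$.*

All utilities in this paper are monotone and subadditive. Goods that an algorithm leaves over may therefore be handed out arbitrarily.

**Definition 2.** *A* separable objective *is a family $F=(f_a)_{a\in\mathcal A}$ of nondecreasing, polynomial time computable functions $f_a:\mathbb Q_{\ge0}\to\mathbb Z$. Let $\mathsf{OPT}_F=\max_\pi\sum_a f_a(u_a(\pi(a)))$. An allocation $\pi$ is a* $\lambda$ approximation for $F$ *if*
$$\sum_a f_a\big(\lambda\,u_a(\pi(a))\big)\ \ge\ \mathsf{OPT}_F .$$

Only the utilities are scaled in this definition, and no loss is allowed in the sum. This is what lets it express a requirement on every agent. After subtracting constants, we assume $f_a(0)=0$. Running times are measured in $n$, $m$, the bit length of the utilities, and the description of $F$.

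## 2 Hardness of Subadditive Max-Min Allocation

Both bounds below are unconditional. Their proofs are in Appendix A.

**Theorem 1.** *Let $m\ge n>q\ge0$ and $Q\ge1$. Put $L=\max\{7,\lceil\log(4(Q+n))\rceil\}$, and suppose that*
$$\alpha=\Big\lfloor\frac17\min\Big\{n-q,\ \sqrt{\frac mL},\ \frac{m-n}{(q+1)L}\Big\}\Big\rfloor\ \ge 1 .$$
*For every randomized algorithm making at most $Q$ value queries, there is an XOS instance with $n$ agents, $m$ goods and $\mathsf{OPT}>0$ on which, with probability at least $3/4$, more than $q$ agents receive utility at most $\mathsf{OPT}/\alpha$.*

**Theorem 2.** *Put $L=\max\{7,\lceil\log(4(Q+1))\rceil\}$, and suppose that $\alpha=\lfloor\sqrt{m/(7L)}\rfloor\ge1$. For every randomized algorithm making at most $Q$ value and demand queries, there is an XOS instance with $m$ goods and $\mathsf{OPT}>0$, together with a valid demand oracle, on which, with probability at least $3/4$, some agent receives utility at most $\mathsf{OPT}/\alpha$.*

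## 3 Freeing Goods from a Matching

Fix an objective $F$ and a ratio $\lambda$. Give the edge between agent $a$ and good $g$ the weight
$$r_{ag}=f_a(\lambda u_a(g)),$$
which is a nonnegative integer. For $B\subseteq\mathcal A$ and $X\subseteq\mathcal G$, let $W(B,X)$ be the maximum weight of a matching that avoids $B$ and $X$. One should think of $B$ as the agents served by bundles, and of $X$ as the goods in those bundles. The *cost of freeing* $X$ is the nonnegative integer
$$\varphi(X)=W(\emptyset,\emptyset)-W(\emptyset,X).$$

The first two parts of the next lemma separate the choice of $B$ from the choice of $X$, at a loss of only $|B|$ goods.

**Lemma 1.** *Let $B\subseteq\mathcal A$ and $X\subseteq Y\subseteq\mathcal G$.*

*(a) $W(B,X)\ge W(B,\emptyset)-\varphi(X)$.*

*(b) Some $X'\subseteq X$ with $|X\setminus X'|\le|B|$ satisfies $W(B,X)\le W(B,\emptyset)-\varphi(X')$.*

*(c) $\varphi(X)\le\varphi(Y)-\varphi(Y\setminus X)$.*

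*Proof.* The union of two matchings, with common edges doubled, consists of alternating paths and cycles. Exchanging the two matchings on any set of components preserves their total weight.

(a) Take matchings attaining $W(B,\emptyset)$ and $W(\emptyset,X)$. Vertices of $X$ meet only the first, and vertices of $B$ meet only the second. A path from an agent to a good has odd length, so its end edges lie in the same matching. Hence no component meets both $B$ and $X$. Exchange on the components that meet $X$. The first matching now avoids both $B$ and $X$, so
$$W(B,\emptyset)+W(\emptyset,X)\le W(B,X)+W(\emptyset,\emptyset).$$

(b) Take matchings attaining $W(\emptyset,\emptyset)$ and $W(B,X)$. Vertices of $B\cup X$ have degree at most one, so a component that meets $B$ contains at most one good of $X$. Delete these goods from $X$ to obtain $X'$, and exchange on the components that meet $B$. The first matching now avoids $B$ and the second avoids $X'$. Thus
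$$W(\emptyset,\emptyset)+W(B,X)\le W(B,\emptyset)+W(\emptyset,X').$$

(c) Take matchings attaining $W(\emptyset,\emptyset)$ and $W(\emptyset,Y)$. Goods of $Y$ meet only the first, and a path between two goods has even length. So each component contains at most one good of $Y$. Exchange on the components that meet $X$. The first matching now avoids $X$ and the second avoids $Y\setminus X$. Thus
$$W(\emptyset,\emptyset)+W(\emptyset,Y)\le W(\emptyset,X)+W(\emptyset,Y\setminus X).\qquad\square$$

We divide freed goods with the classical moving knife, in the following form.

**Lemma 2.** *(a) Let $R$ be a linearly ordered set of goods and let $t>0$. If $u(g)\le t$ for all $g\in R$ and $u(R)\ge2kt$, then $R$ contains $k$ disjoint intervals of utility at least $t$ each.*

*(b) Suppose that each of at most $k$ agents names $k$ disjoint intervals of a common linear order. Then one interval can be chosen for each agent so that the chosen intervals are disjoint.*

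*Both constructions take polynomial time.*

*Proof.* (a) Scan $R$, closing an interval as soon as its utility reaches $t$. Each closed interval has utility less than $2t$, and the remainder has utility less than $t$. With fewer than $k$ closed intervals, subadditivity would give $u(R)<2kt$.

(b) Choose the interval that ends first. Remove its owner and all intervals that meet it, and repeat. An interval that meets the chosen one contains its last element, so each other agent loses at most one interval per step. $\square$

These two lemmas already extend the known $O(n)$ ratios to all separable objectives. The proof is a model for that of the main theorem.

Fix an allocation $\pi^*$ attaining $\mathsf{OPT}_F$, and let $T_a=u_a(\pi^*(a))$. Let $B^*$ be the set of agents with $T_a>0$ and $u_a(g)<T_a/\lambda$ for all $g\in\pi^*(a)$. Let $X^*=\bigcup_{a\in B^*}\pi^*(a)$. Every other agent either has $f_a(T_a)=0$ or owns a good $g$ with $r_{ag}\ge f_a(T_a)$. Therefore
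$$\mathsf{OPT}_F\ \le\ W(B^*,X^*)+\sum_{a\in B^*}f_a(T_a).\tag{1}$$

For $Y\subseteq\mathcal G$ and $\Lambda>0$, define
$$t_a(Y,\Lambda)=\max\big\{t\ge0:\ u_a(\{g\in Y:u_a(g)\le t\})\ge\Lambda t\big\}.$$
The left side of the inequality is nondecreasing in $t$, so the maximum is attained, and equality holds there. It can therefore be computed by sorting $Y$ by $u_a(g)$ and querying every prefix.

**Theorem 3.** *For monotone subadditive utilities and any separable objective, a $3n$ approximation can be computed in deterministic polynomial time with value queries.*

*Proof.* Let $\lambda=3n$. Let $Y$ be the set of goods missed by a maximum weight matching, so that $\varphi(Y)=0$. Put $t_a=t_a(Y,2n)$. Find a set $B$ of agents with $t_a>0$ that maximizes
$$W(B,\emptyset)+\sum_{a\in B}f_a(\lambda t_a).$$
This is a matching problem in which every agent has one extra private option. By Lemma 2, we can give each $a\in B$ a bundle in $Y$ of utility at least $t_a$. Match the other agents optimally outside $Y$. By Lemma 1(a), this matching has weight at least $W(B,\emptyset)$.

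For $a\in B^*$, the set $Y$ contains all but at most $n$ goods of $\pi^*(a)$. Hence $u_a(Y\cap\pi^*(a))\ge 2n\,T_a/\lambda$, and so $t_a\ge T_a/\lambda$. Since $B^*$ was a candidate for $B$, the theorem follows from (1). $\square$

## 4 Subadditive Allocation Via LP Rounding

When $\lambda$ is much smaller than $n$, we cannot give up all the matched goods. We must decide which of them to free, and pay for doing so. Throughout this section,
$$\sigma=\lceil\sqrt m\,\rceil,\qquad J=\lfloor\log\sigma\rfloor,\qquad\Lambda=1008\,\sigma,\qquad\lambda=1030\,\sigma .$$

### 4.1 The LP and Its Prices

Let $\kappa>0$ be a parameter. For each good $g$ and each *level* $j\in\{0,\dots,J\}$, we add a dummy bidder who offers $\kappa2^j$ per unit for up to $2^{-j}$ units of $g$. This gives the following program, $LP(\kappa)$.

$$\begin{array}{ll}
\textbf{maximize }\ \sum_{a,g}r_{ag}x_{ag}+\sum_{g,j}\kappa2^jd_{gj}&\\[2pt]
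\sum_g x_{ag}\le1,&\forall a\in\mathcal A\\[2pt]
\sum_a x_{ag}+\sum_j d_{gj}\le1,&\forall g\in\mathcal G\\[2pt]
x_{ag}\ge0,\quad 0\le d_{gj}\le2^{-j},&\forall a,g,j
\end{array}$$

Let $(x,d)$ be an optimal vertex. Let $y_a\ge0$ and $c_g\ge0$ be optimal dual values for the agent and good constraints. We call $c_g$ the *price* of $g$, and $z_g=1-\sum_ax_{ag}$ its *free fraction*. The goods that are cheap at level $j$ form the set
$$\mathcal G_j=\{g:\ c_g<\kappa2^j\}.$$
Dual feasibility gives $y_a+c_g\ge r_{ag}$, with equality when $x_{ag}>0$. In particular,
$$W(\emptyset,X)\le y(\mathcal A)+c(\mathcal G\setminus X)\qquad\text{for all }X\subseteq\mathcal G.\tag{2}$$

**Lemma 3.** *(a) Every $g\in\mathcal G_j$ has $z_g\ge2^{-j}$.*

*(b) Every $X\subseteq\mathcal G$ satisfies $c(X)\le\varphi(X)+2\kappa m$.*

*Proof.* By complementary slackness, $d_{gj}=2^{-j}$ if $\kappa2^j>c_g$, and $d_{gj}=0$ if $\kappa2^j<c_g$. The first fact gives (a).

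If $c_g>0$, the constraint of $g$ is tight. Then
$$z_g=\sum_jd_{gj}\le\sum_{j:\,\kappa2^j\ge c_g}2^{-j}\le\frac{2\kappa}{c_g}.$$
So $c_gz_g\le2\kappa$ for every good. Since $x$ is a fractional bipartite matching,
$$W(\emptyset,\emptyset)\ge\sum_{a,g}r_{ag}x_{ag}=y(\mathcal A)+\sum_gc_g(1-z_g)\ge y(\mathcal A)+c(\mathcal G)-2\kappa m .$$
Subtracting (2) gives (b). $\square$

In general a set of low price may be very costly to free. The next lemma identifies sets for which this cannot happen.

**Lemma 4.** *In polynomial time one can find disjoint sets of goods, called* groups, *which cover every good with $z_g>0$ and have the following properties.*

*(a) Each group contains at most $2^{j+1}$ goods of $\mathcal G_j$, for every level $j$.*

*(b) Call $X$* sparse *if it consists of at most one good from each group. Every sparse $X$ satisfies $\varphi(X)\le c(X)$.*

*Proof.* The support of $x$ is a forest, since we could otherwise perturb $x$ in both directions around a cycle. Delete the agents with $y_a=0$. Each remaining agent has $\sum_gx_{ag}=1$. If such an agent has only one edge, then its good has $z_g=0$ and no other edge. Match these pairs permanently and delete them.

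Root each remaining tree at a good. Every agent now has a parent and at least one child. An agent with exactly one child keeps both of its edges. An agent with two or more children keeps the edges to two of its children, and drops all its other edges. The groups are the sets of goods in the resulting components, including isolated goods.

In each component every agent has degree two, so a component with $k$ goods has $k-1$ agents. An agent that dropped an edge is the top vertex of its component. Thus at least $k-2$ of the agents have all of their $x$-mass inside the component. The free fractions in a group therefore sum to at most $2$, and (a) follows from Lemma 3(a).

Now let $X$ be sparse. Reroot each component at its good in $X$, or at any good if it has none, and match each agent to its child. Together with the permanent pairs, this is a matching in the support of $x$ that avoids $X$ and covers all agents with $y_a>0$. Let $Y\supseteq X$ be the set of goods it misses. Its weight is $y(\mathcal A)+c(\mathcal G\setminus Y)$, so $W(\emptyset,Y)$ is at least this large. By Lemma 1(c) and (2),
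$$\varphi(X)\le W(\emptyset,Y\setminus X)-W(\emptyset,Y)\le c(X).\qquad\square$$

### 4.2 Sharing the Groups

An agent at level $j$ loses a factor of about $2^j$ because it may take only one good per group. We compensate it with a share of the groups proportional to $2^j$. To control these shares we use a consequence of Talagrand's inequality.

**Lemma 5** (Schechtman [17]; see also [10]). *Let $v$ be monotone and subadditive, with $v(\emptyset)=0$ and $v(g)\le1$ for every element $g$. Let $R$ contain the elements independently at random. For all $b>0$ and all integers $k\ge1$,*
$$\Pr[v(R)\ge3b+k]\cdot\Pr[v(R)\le b]^2\le2^{-k}.$$

**Lemma 6.** *Let each agent $a$ of a set $B$ have a level $j(a)$, with $\sum_{a\in B}2^{j(a)}\le3\sigma$ and $t_a:=t_a(\mathcal G_{j(a)},\Lambda)>0$. In expected polynomial time one can find disjoint bundles $S_a$ with $u_a(S_a)\ge t_a$, whose union $X$ is sparse and satisfies $c(X)\le4\kappa m$.*

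*Proof.* We first find one sparse set for each agent. By Lemma 4(a), $\mathcal G_j$ splits into at most $2^{j+1}$ sparse sets. Cut these into pieces of size $\lceil m/2^j\rceil$, with at most one smaller piece per set. This gives at most $3\cdot2^j$ pieces, each of size at most $2m/2^j$. An agent $a$ at level $j$ discards the goods with $u_a(g)>t_a$ from every piece, and lets $P_a$ be its favorite among the resulting sets. By subadditivity,
$$u_a(P_a)\ge\frac{\Lambda t_a}{3\cdot2^j}=\frac{336\,\sigma\,t_a}{2^j}.$$

Next we distribute the groups among the levels. Let $n_j$ be the number of agents at level $j$, and put
$$N_j=n_j+(J-j)+1,\qquad\beta_j=\frac{2^jN_j}{7\sigma}.$$
We have $\sum_j2^j(J-j+1)\le4\cdot2^J\le4\sigma$, so $\sum_j\beta_j\le1$. Assign each group independently to level $j$ with probability $\beta_j$, and to no level with the remaining probability. For an agent $a$ at level $j$, let $R_a$ be the set of goods of $P_a$ whose groups went to level $j$. Since $P_a$ is sparse, its goods enter $R_a$ independently with probability $\beta_j$.

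Color the goods of $P_a$ uniformly at random with $\lceil1/\beta_j\rceil\le2/\beta_j$ colors. By subadditivity and symmetry, each color class has expected utility at least $\beta_ju_a(P_a)/2$. Monotonicity then gives
$$\mathbb E[u_a(R_a)]\ge\frac{\beta_j}2\,u_a(P_a)\ge24N_jt_a .$$
Let $\delta=\Pr[u_a(R_a)\le4N_jt_a]$. If $\delta>0$, apply Lemma 5 to $u_a/t_a$ on $P_a$, with $b=4N_j$. This yields
$$24N_j\le12N_j+\sum_{k\ge0}\min\{1,2^{-k}\delta^{-2}\}\le12N_j+2\log(1/\delta)+3 .$$
Hence $\delta\le16^{-N_j}$. Since $N_j\ge J-j+1$, the probability that some agent has $u_a(R_a)\le4N_{j(a)}t_a$ is at most
$$\sum_jN_j16^{-N_j}\le\frac12\sum_j8^{-N_j}\le\frac1{14}.$$

Now consider
$$Z=\sum_{a\in B}\frac{\kappa\,2^{j(a)}\,|R_a|}{N_{j(a)}}.$$
The size bound on $P_a$ gives $\mathbb E[Z]\le2\kappa m\sum_j\beta_jn_j/N_j\le2\kappa m$. By Markov's inequality, with probability at least $3/7$ we have both $Z\le4\kappa m$ and $u_a(R_a)>4N_{j(a)}t_a$ for all $a$. These conditions can be checked with value queries, and we resample until they hold.

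Finally, order the groups arbitrarily. By Lemma 2(a), an agent $a$ at level $j$ finds $2N_j$ disjoint intervals in $R_a$, each of utility at least $t_a$. It keeps the $N_j$ with the fewest goods, each of which has at most $|R_a|/N_j$ goods. As $R_a$ is sparse, they span disjoint intervals of groups. Lemma 2(b), applied at each level, selects one such set $S_a$ per agent so that no two use the same group. Their union $X$ is sparse. Every good of $S_a$ has price below $\kappa2^{j(a)}$, so $c(X)\le Z\le4\kappa m$. $\square$

### 4.3 An $O(\sqrt m)$ Approximation Algorithm

It remains to choose the agents that receive bundles, and their levels. Write $t_{aj}=t_a(\mathcal G_j,\Lambda)$ and consider the following *selection LP*.

$$\begin{array}{ll}
\textbf{maximize }\ \sum_{a,g}r_{ag}\xi_{ag}+\sum_{a,j}f_a(\lambda t_{aj})\eta_{aj}&\\[2pt]
\sum_g\xi_{ag}+\sum_j\eta_{aj}\le1,&\forall a\in\mathcal A\\[2pt]
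\sum_a\xi_{ag}\le1,&\forall g\in\mathcal G\\[2pt]
\sum_{a,j}2^j\eta_{aj}\le\sigma,\qquad \xi,\eta\ge0&
\end{array}$$

This LP lets the matching use all goods, and ignores the cost of freeing some of them. That cost is controlled by the parameter $\theta$ below.

**Algorithm:** FREE-AND-MATCH()

For each $\theta\in\{\frac12,1,2,4,\dots\}$ with $\theta\le\max\{\frac12,W(\emptyset,\emptyset)\}$:

1. Put $\kappa=\theta/(4m)$. Solve $LP(\kappa)$, and compute the groups and the numbers $t_{aj}$.
2. Solve the selection LP. Give level $j$ the capacity $\lceil\sum_a\eta_{aj}\rceil$, and give each good capacity one.
3. Find a maximum weight integral assignment of agents to goods and levels within these capacities, using the weights of the selection LP. Let $B$ be the set of agents $a$ assigned to a level $j(a)$ with $t_{a,j(a)}>0$.
4. Give the agents of $B$ the bundles of Lemma 6, with union $X$.
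5. Serve the other agents by a matching attaining $W(B,X)$.

Return the allocation with the largest value of $\sum_af_a(\lambda u_a(\pi(a)))$.

**Theorem 4.** *For monotone subadditive utilities and any separable objective, the algorithm above always returns a $1030\lceil\sqrt m\,\rceil$ approximation. It uses only value queries and runs in expected polynomial time.*

*Proof.* The number of iterations is polynomial in the bit length of the weights, and each step takes expected polynomial time.

Consider any iteration, and let $V$ be the optimum of its selection LP. The optimal fractional solution respects the capacities of step 2. By integrality of bipartite assignment, the assignment of step 3 has weight at least $V$. Hence
$$W(B,\emptyset)+\sum_{a\in B}f_a(\lambda t_{a,j(a)})\ge V .$$
The capacities give $\sum_{a\in B}2^{j(a)}\le\sigma+\sum_{j\le J}2^j\le3\sigma$, so Lemma 6 applies. By Lemma 4(b), $\varphi(X)\le c(X)\le\theta$. Since $\varphi(X)$ is an integer, Lemma 1(a) shows that the allocation $\pi$ of this iteration satisfies
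$$\sum_af_a(\lambda u_a(\pi(a)))\ \ge\ V-\lfloor\theta\rfloor.\tag{3}$$

We now find a good iteration. Recall $B^*$, $X^*$ and $T_a$ from Section 3. By subadditivity, each agent of $B^*$ owns more than $\lambda$ goods, so
$$|B^*|\le m/\lambda\le\sigma/1030 .$$
Apply Lemma 1(b) to $B^*$ and $X^*$ to obtain $X'$, and let $\Phi=\varphi(X')$. Then (1) gives
$$\mathsf{OPT}_F+\Phi\ \le\ W(B^*,\emptyset)+\sum_{a\in B^*}f_a(T_a).\tag{4}$$
Take the largest $\theta\in\{\frac12,1,2,4,\dots\}$ with $\theta\le\max\{\frac12,\Phi\}$. The algorithm tries this value, and $\lfloor\theta\rfloor\le\Phi\le2\theta=8\kappa m$. Lemma 3(b) gives
$$c(X')\le10\kappa m .$$

For $a\in B^*$, let $O_a=\pi^*(a)\cap X'$. Let $j^*(a)$ be the least integer $j\ge0$ such that fewer than $21\sigma$ goods of $O_a$ have price at least $\kappa2^j$. If $j^*(a)\ge1$, then $c(O_a)\ge21\sigma\cdot\kappa2^{j^*(a)-1}$. The sets $O_a$ are disjoint and $m\le\sigma^2$, so
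$$\sum_{a\in B^*}2^{j^*(a)}\le|B^*|+\frac{2\,c(X')}{21\sigma\kappa}\le\frac\sigma{1030}+\frac{20\sigma}{21}\le\sigma.\tag{5}$$
In particular, every $j^*(a)$ is at most $J$.

The set $O_a\cap\mathcal G_{j^*(a)}$ omits at most $|B^*|+21\sigma\le22\sigma$ goods of $\pi^*(a)$. Each good of $\pi^*(a)$ has utility below $T_a/\lambda$. Thus
$$u_a\big(O_a\cap\mathcal G_{j^*(a)}\big)\ge(\lambda-22\sigma)\,\frac{T_a}\lambda=\Lambda\,\frac{T_a}\lambda,$$
which shows that $t_{a,j^*(a)}\ge T_a/\lambda$.

Assign each $a\in B^*$ to level $j^*(a)$, and assign the other agents by a matching attaining $W(B^*,\emptyset)$. By (5), this is feasible for the selection LP. By (4), its weight is at least $\mathsf{OPT}_F+\Phi$. So $V\ge\mathsf{OPT}_F+\lfloor\theta\rfloor$, and (3) completes the proof. $\square$

## 5 Fair Objectives and Bicriteria Solutions

All results in this section are for monotone subadditive utilities, use only value queries, and take expected polynomial time. We keep $\lambda=1030\lceil\sqrt m\,\rceil$.

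For $0\le q<n$, let $\mathsf{OPT}_q$ be the largest $T$ such that some allocation gives at least $n-q$ agents utility at least $T$. Thus $\mathsf{OPT}_0=\mathsf{OPT}$.

**Corollary 1.** *Given $q$, one can give at least $n-q$ agents utility at least $\mathsf{OPT}_q/\lambda$. In particular, subadditive MMA has an $O(\sqrt m)$ approximation.*

*Proof.* For an integer $T\ge1$, let $f_a(t)=1$ if $t\ge T$, and $f_a(t)=0$ otherwise. Call $T$ successful if Theorem 4 gives at least $n-q$ agents utility at least $T/\lambda$. Regard $T=0$ as successful. Every $T\le\mathsf{OPT}_q$ is successful, and no $T>\lambda\max_au_a(\mathcal G)$ is. Binary search finds a successful $T$ for which the run on $T+1$ failed. Then $T\ge\mathsf{OPT}_q$. $\square$

**Corollary 2.** *Given $q$, with $m\ge n>q\ge0$, one can give at least $n-q$ agents utility at least $\mathsf{OPT}/\rho$, where*
$$\rho=\min\Big\{3(n-q),\ 1030\lceil\sqrt m\,\rceil,\ 1+\frac{m-n}{q+1}\Big\}.$$
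*With polynomially many value queries, this ratio cannot be improved by more than a factor $O(\log m)$.*

*Proof.* For the first term, keep any $n-q$ agents and run the binary search above with Theorem 3. The second term follows from Corollary 1.

For the third term, assume $\mathsf{OPT}>0$. Every agent owns a good in an optimal allocation, so at most $q$ agents own more than $1+\frac{m-n}{q+1}$ goods. By subadditivity, each of the others owns a single good of the required utility. Hence a matching of size $n-q$ that maximizes the least utility suffices.

The last claim is Theorem 1 with $L=O(\log m)$. When $\alpha<1$ there, we have $\rho=O(\log m)$ and nothing needs to be proved. $\square$

Given positive rational weights $\omega_a$ that sum to one, the *weighted $p$-mean welfare* is $(\sum_a\omega_au_a(\pi(a))^p)^{1/p}$. For $p=0$ it is the *weighted Nash welfare* $\prod_au_a(\pi(a))^{\omega_a}$. For $p\le0$ it is zero if some utility is zero.

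**Corollary 3.** *For every fixed rational $p$, including $p=0$, weighted $p$-mean welfare has an $8\lambda=O(\sqrt m)$ approximation.*

The proof only rounds the objective to integers, and is in Appendix B. For $p\le1$ the ratio is again optimal up to $O(\sqrt{\log m})$ in the value query model, by the remark in Appendix A.

## 6 Conclusions

For subadditive utilities and value queries, the ratio $O(\sqrt m)$ known for the sum of utilities is also attainable for max-min fairness, and for every other separable objective. Together with the lower bounds, this determines the best max-min ratio for all $n$, $m$ and $q$, up to a logarithmic factor.

Several questions remain. A factor $\sqrt{\log m}$ separates Corollary 1 from Theorem 2. Our constant is large, and we have not tried to reduce it. Lemma 6 is the only randomized step, and we do not know how to derandomize it. Finally, our results do not improve the known ratios for additive or submodular MMA, where the best possible exponent of $m$ is no longer $1/2$.

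## References

[1] Y. Azar, D. Panigrahi, and O. Vardi. Approximation barriers for Directed Steiner Tree, Santa Claus, and unrelated machine makespan. arXiv:2612.30711, 2026.

[2] É. Bamas, S. Morell, and L. Rohwedder. The submodular Santa Claus problem. In *SODA*, 2025.

[3] N. Bansal and M. Sviridenko. The Santa Claus problem. In *STOC*, 2006.

[4] S. Barman, U. Bhaskar, A. Krishna, and R. G. Sundaram. Tight approximation algorithms for $p$-mean welfare under subadditive valuations. In *ESA*, 2020.

[5] K. Bérczi, T. Schwarcz, and Y. Yamaguchi. List coloring of two matroids through reduction to partition matroids. *SIAM Journal on Discrete Mathematics*, 35(3), 2021.

[6] I. Bezáková and V. Dani. Allocating indivisible goods. *ACM SIGecom Exchanges*, 5(3):11–18, 2005.

[7] D. Chakrabarty, J. Chuzhoy, and S. Khanna. On allocating goods to maximize fairness. In *FOCS*, 2009.

[8] B. R. Chaudhury, J. Garg, and R. Mehta. Fair and efficient allocations under subadditive valuations. In *AAAI*, 2021.

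[9] Y. Chen, Y. Feng, W. Hu, S. Li, and R. Zhang. Santa Claus and weighted Nash social welfare with subadditive valuations. arXiv:2611.05229, 2026.

[10] S. Dobzinski, W. Li, A. Rubinstein, and J. Vondrák. A constant-factor approximation for Nash social welfare with subadditive valuations. In *STOC*, 2024.

[11] S. Dobzinski, N. Nisan, and M. Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. *Mathematics of Operations Research*, 35(1), 2010.

[12] U. Feige. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing*, 39(1), 2009.

[13] J. Garg, P. Kulkarni, and R. Kulkarni. Approximating Nash social welfare under submodular valuations through (un)matchings. In *SODA*, 2020.

[14] D. Golovin. Max-min fair allocation of indivisible goods. Technical Report CMU-CS-05-144, Carnegie Mellon University, 2005.

[15] S. Khot and A. K. Ponnuswami. Approximation algorithms for the max-min allocation problem. In *APPROX*, 2007.

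[16] V. Mirrokni, M. Schapira, and J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. In *EC*, 2008.

[17] G. Schechtman. Concentration, results and applications. In *Handbook of the Geometry of Banach Spaces*, volume 2. North-Holland, 2003.

[18] L. S. Shapley. Complements and substitutes in the optimal assignment problem. *Naval Research Logistics Quarterly*, 9(1), 1962.

## A Hardness Proofs

Both proofs use the following estimate. Let $C$ be a random set that contains any $k$ given goods with probability at most $\gamma^k$. For every set $S$ and every positive integer $k\ge6\gamma|S|$,
$$\Pr[|S\cap C|\ge k]\le\binom{|S|}{k}\gamma^k\le\Big(\frac{e\gamma|S|}{k}\Big)^k\le2^{-k}.\tag{6}$$

In both proofs we put $K=\alpha L$. A *block of width $w$* consists of $w$ goods and $w-1$ *filler* agents. A filler has utility $K$ if it receives a good of its block, and utility zero otherwise. We describe a random instance and fix a deterministic algorithm. Averaging then gives the claim for randomized algorithms.

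*Proof of Theorem 1.* We first choose positive integers $N$ and $w$ with
$$N\ge q+1+6\alpha/w,\qquad NK\le m-n,\qquad N+NK(w-1)\le n.\tag{7}$$

Suppose that $m\ge2n$ or $\alpha\le q+1$. Take $w=1$ and $N=q+1+6\alpha\le n$. Then $NK=(q+1)\alpha L+6\alpha^2L$. The first term is at most $(m-n)/7$. In either case the second is at most $6(m-n)/7$, so (7) holds.

Otherwise $m<2n$ and $\alpha>q+1$. Take $N=2(q+1)$ and $w=\lceil6\alpha/(q+1)\rceil\le7\alpha/(q+1)$. Then $NK\le2(m-n)/7$ and $NKw\le14\alpha^2L\le2m/7<n$, so (7) holds again.

Create $NK$ blocks of width $w$, and $N$ *special* agents. Give every remaining agent a private good of utility $K$. This uses $n+N(K-1)\le m$ goods, and any further goods are worthless. Deal the blocks uniformly at random to the special agents, $K$ to each. The hidden set $C_a$ of a special agent contains one uniformly random good from each of its blocks.

Let $\gamma=1/(Nw)$. For a set $S$ containing $s$ goods that lie in blocks, put $h(S)=\max\{L,6\gamma s\}$ if $s>0$, and $h(S)=0$ otherwise. Special agent $a$ has the XOS utility
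$$u_a(S)=\max\{h(S),\ |S\cap C_a|\}.$$
All utilities become integers after multiplication by $Nw$. The hidden sets use exactly one good per block, so $\mathsf{OPT}\ge K$.

Run the algorithm with $h$ in place of every special utility. Its queries and its output then do not depend on the hidden sets. By (6), a fixed set $S$ has $u_a(S)\ne h(S)$ with probability at most $2^{-L}$. So with probability at least $1-(Q+n)2^{-L}\ge3/4$, the true run is identical to this one, and each special agent values its final bundle according to $h$.

Suppose that $\ell$ fillers receive utility zero. Then the special agents hold at most $NK+\ell$ goods from the blocks. A special agent needs more than $LNw/6\ge1$ of them to exceed utility $L$. Hence at most $6\alpha/w+\ell$ special agents exceed utility $L$. Counting the $\ell$ fillers as well, at least $N-6\alpha/w\ge q+1$ agents have utility at most $L\le\mathsf{OPT}/\alpha$. $\square$

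*Remark.* Use the same construction with $w=1$, $n=N=\alpha$ and $m=\alpha^2L$. With probability at least $3/4$, the average utility in the output is at most $L+6K/N=7L$, while every agent could have received $\alpha L$. This gives a lower bound of $\Omega(\sqrt{m/\log m})$ for $p$-mean welfare with any $p\le1$ and polynomially many value queries.

*Proof of Theorem 2.* Create $K$ blocks of width $w=7\alpha$ and one special agent, and pad to $m$ goods with worthless ones. The hidden set $C$ contains one uniformly random good from each block. Let $\nu(S)$ be the largest number of goods of $S$ in a single block, and put $h(S)=L\,\nu(S)$. The special agent has the XOS utility
$$u(S)=\max\{h(S),\ |S\cap C|\}.$$
Again $\mathsf{OPT}\ge K$.

A set $S$ contains at most $K\nu(S)$ goods from the blocks, and $6K/w\le L-1$. Hence (6), with $\gamma=1/w$, gives
$$\Pr\big[\,|S\cap C|>(L-1)\nu(S)\,\big]\le2^{-L}.\tag{8}$$
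Outside this event, $u$ and $h$ agree on a value query to $S$.

For a demand query with prices $c$, apply (8) to $S=\{g:c_g<1\}$. Outside the event in (8), every set $S'$ satisfies
$$|S'\cap C|-c(S')\le|S\cap C|\le(L-1)\nu(S).$$
Under $h$, buying $\nu(S)$ goods of $S$ in one block earns at least this much. So every demand set for $h$ is also one for $u$. The oracle returns a fixed demand set for $h$ whenever that is a valid answer.

Apply (8) to the queries made against $h$, and to the final bundle of the special agent. With probability at least $3/4$, the true run is the same, and that bundle is valued according to $h$. Either some filler has utility zero, or the special agent holds at most one good per block and has utility at most $L\le\mathsf{OPT}/\alpha$. $\square$

## B Other Results

*Proof of Corollary 3.* Let $\psi(t)$ be $t^p$ if $p>0$, $\log t$ if $p=0$, and $-t^p$ if $p<0$. The welfare is an increasing function of $\sum_a\omega_a\psi(u_a)$, and it is homogeneous of degree one in the utilities. We may assume that the optimum is positive.

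Let $U=\max_au_a(\mathcal G)$. The algorithm evaluates $f_a$ only on $[0,\lambda U]$, so we define $f_a$ there and keep it constant beyond. Choose an integer $M$ of polynomial bit length such that
$$M\omega_a\big(\psi(2^{i+1})-\psi(2^i)\big)\ge2$$
for all $a$ and all integers $-1\le i\le\log(\lambda U)$.

For $2^i\le t<2^{i+1}$ with $i\ge0$, let $f_a(t)$ be a fixed integer within distance one of $M\omega_a\psi(2^i)$. For $t<1$, let $f_a(t)=0$ if $p>0$. If $p\le0$, let it instead be so negative that any allocation with a zero utility scores below every allocation without one. The functions $f_a$ are nondecreasing, and for $1\le t\le\lambda U$,
$$M\omega_a\psi(t/4)\le f_a(t)\le M\omega_a\psi(2t).$$
For $p>0$ these inequalities also hold at $t=0$.

Let $\pi$ be the output of Theorem 4, and let $\pi^*$ maximize the welfare. If $p\le0$, neither has a zero utility. In all cases,
$$\sum_a\omega_a\psi\big(2\lambda\,u_a(\pi(a))\big)\ \ge\ \sum_a\omega_a\psi\big(u_a(\pi^*(a))/4\big).$$
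By homogeneity, the welfare of $\pi$ is at least $1/(8\lambda)$ times that of $\pi^*$. $\square$
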